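# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE MINIMUM $\mathcal K$-DIVERGENCE ESTIMATOR IN SMOOTH MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the asymptotic normality theorem of Sorek and Todros for the minimum $\mathcal K$-divergence estimator (M$\mathcal K$DE), including their covariance formula. The samples are i.i.d., the kernel is symmetric, the bandwidth is fixed, and the model may be misspecified. We assume consistency for an interior parameter, two continuous and locally dominated derivatives, finite second moments, and a non-singular limiting Hessian. The proof subtracts one constant from both sides of the estimating equation, after which the three terms of the covariance formula can be read off. The only central limit theorem used is the one for i.i.d. vectors. We also prove consistency for compact, continuous, dominated models with a unique best fitting parameter.

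***Index Terms—*** Asymptotic normality, divergences, robust statistics.

## 1. INTRODUCTION

A common way to protect a parameter estimate from outliers is to replace the Kullback-Leibler divergence by a less sensitive one, such as the Hellinger distance [1], the $\beta$-divergence [2] or the $\gamma$-divergence [3]. Sorek and Todros [4] proposed the $\mathcal K$-divergence, whose empirical version weights the log-likelihood by a kernel density estimate. It has since been applied to mixture models [5] and adapted to regression [6].

The main theorem of [4], Theorem 3 there, states that the M$\mathcal K$DE is asymptotically normal with an explicit covariance. Its regularity conditions are deferred to a supplement [7]. Its proof, announced as an application of $U$-statistic theory [8], is deferred to the journal version [9]. The difficulty is that every weight depends on the whole sample and that the objective contains two random normalizers.

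The standard way to handle such an estimator is to expand the gradient of the objective [10, Sec. 3]. Here this involves three tasks. First, the population divergence is differentiated to center the gradient. Second, a limit law is derived for the gradient, a difference of two ratios, from the central limit theorem (CLT) for $U$-statistics. Third, uniform convergence is established for the Hessian, a rational function of five statistics. Results on minimizers of $U$-processes [11]-[13] do not apply as they stand. Their criterion is a single $U$-statistic, and [12], [13] also require convexity.

**Main contribution:** Under the conditions summarized in the abstract and stated in Section 3.2, we obtain the full conclusion of [4, Th. 3] from the single identity (12). In this identity both normalizers are collected in one scalar, about which we need only know that it tends to one. Letting $N\to\infty$ in the identity supplies the centering, and expanding it once gives the limit law with the covariance in its final form. We never differentiate the divergence or form the Hessian of the objective. Nor do we invoke the delta method, a CLT for $U$-statistics, or a uniform law of large numbers for $U$-processes. One elementary lemma, proved in full, is enough.

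The ingredients are classical. The lemma combines Hoeffding's projection for pairs [14] with Wald's local envelopes [15], and the consistency proof uses Wald's covering argument. Subtracting the limit from a ratio is a familiar device in survey sampling [16]. The theorems are due to Sorek and Todros, and our contribution is the short route to them.

We have not had access to the texts of [7] and [9]. We therefore state our conditions in full and relate them to the customary ones in Remark 1, but cannot confirm that they match those of [7] item by item. Likewise, the comparison above is with the standard form of the method named in [4].

## 2. THE $\mathcal K$-DIVERGENCE

Let $G$ and $F$ be distributions on $\mathbb R^p$ with densities $g$ and $f$ w.r.t. Lebesgue measure $\lambda$. Throughout, $\mathbf x$ and $\mathbf y$ are independent with law $G$. Let $K$ be a strictly positive, bounded, continuous kernel with unit integral. Fix $h>0$, put $K_h(\mathbf r)\triangleq h^{-p}K(\mathbf r/h)$, and define

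$$\mu\triangleq\mathbb E[K_h(\mathbf x-\mathbf y)],\qquad \varphi\triangleq K_h/\mu,\qquad \psi(\mathbf r)\triangleq\mathbb E[\varphi(\mathbf r-\mathbf y)].\tag{1}$$

The weight $\psi$ is positive and bounded, and $\mathbb E[\psi(\mathbf x)]=1$. The divergence of [4] is

$$\mathcal K_h[G\|F]\triangleq\mathbb E\Big[\psi(\mathbf x)\log\frac{g(\mathbf x)}{f(\mathbf x)}\Big]+\log\int\psi f\,d\lambda.\tag{2}$$

**Theorem 1** (Non-negativity)**.** *The divergence (2) is non-negative, and it vanishes exactly when $F=G$.*

Indeed, (2) is the Kullback-Leibler divergence between the normalized versions of $\psi g$ and $\psi f$. The same construction underlies the conditional likelihood score [17], [18]. Theorem 1 is not needed below, but we include its proof in Section 4 for completeness.

## 3. THE MINIMUM $\mathcal K$-DIVERGENCE ESTIMATOR

From now on $K$ is symmetric, as in [4, Sec. 3.2], and $\mathbf x_1,\dots,\mathbf x_N$ are i.i.d. with law $G$. The model $\{F_{\boldsymbol\theta}:\boldsymbol\theta\in\boldsymbol\Theta\subseteq\mathbb R^m\}$ has densities $f(\cdot;\boldsymbol\theta)$ and need not contain $G$. We suppress $h$, and $\nabla$ always acts on $\boldsymbol\theta$.

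### 3.1. Pairwise form of the M$\mathcal K$DE

Write

$$\ell_{\boldsymbol\theta}(\mathbf r)\triangleq\log f(\mathbf r;\boldsymbol\theta),\qquad v_{\boldsymbol\theta}(\mathbf r)\triangleq(K_h*f)(\mathbf r;\boldsymbol\theta),\qquad u(\boldsymbol\theta)\triangleq\mathbb E[v_{\boldsymbol\theta}(\mathbf x)].$$

Then $0<v_{\boldsymbol\theta}\le\sup K_h$. By symmetry and Tonelli's theorem, $u(\boldsymbol\theta)=\mu\int\psi f(\cdot;\boldsymbol\theta)\,d\lambda$, which is the definition used in [4]. For a function $A$ of two observations, let

$$U[A]\triangleq\frac1{N(N-1)}\sum_{i\ne j}A(\mathbf x_i,\mathbf x_j).\tag{3}$$

Inside $U[\cdot]$ and $\mathbb E[\cdot]$, the symbol $\varphi$ means $\varphi(\mathbf x-\mathbf y)$, and functions of one observation are evaluated at $\mathbf x$. For the latter, $U$ is the ordinary sample mean.

In [4, Eq. (3)], the weights sum to one and the weight of $\mathbf x_i$ is proportional to $\sum_{j\ne i}K_h(\mathbf x_i-\mathbf x_j)$. The integral [4, Eq. (5)] equals $U[v_{\boldsymbol\theta}]$. Hence the objective of [4] is exactly

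$$\mathcal J(\boldsymbol\theta)=\frac{U[\varphi\,\ell_{\boldsymbol\theta}]}{U[\varphi]}-\log U[v_{\boldsymbol\theta}].\tag{4}$$

The M$\mathcal K$DE $\hat{\boldsymbol\theta}$ is a measurable maximizer of (4) over $\boldsymbol\Theta$.

### 3.2. Asymptotic performance analysis

As is implicit in [4, Eq. (7)], we assume that $\mathcal K_h[G\|F_{\boldsymbol\theta}]$ attains a finite minimum at a unique point $\boldsymbol\theta^*$.

**Theorem 2** (Consistency)**.** *Suppose that:*

- *(A-1) $\boldsymbol\Theta$ is compact.*
- *(A-2) $f(\mathbf r;\cdot)$ is continuous for $\lambda$-almost every $\mathbf r$.*
- *(A-3) $\mathbb E[\psi\sup_{\boldsymbol\Theta}|\ell_{\boldsymbol\theta}|]<\infty$.*

*Then $\hat{\boldsymbol\theta}\xrightarrow{p}\boldsymbol\theta^*$.*

The covariance involves the following quantities from [4], all evaluated at $\boldsymbol\theta=\boldsymbol\theta^*$:

$$\mathbf c(\mathbf r)\triangleq\nabla\ell_{\boldsymbol\theta}(\mathbf r)-\nabla\log u,\qquad \mathbf d(\mathbf r)\triangleq\mathbb E[\mathbf c(\mathbf x)\varphi(\mathbf r-\mathbf x)],\qquad \mathbf z(\mathbf r)\triangleq\frac{v_{\boldsymbol\theta}(\mathbf r)}{u}\nabla\log\frac{v_{\boldsymbol\theta}(\mathbf r)}{u},\tag{5}$$

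$$\boldsymbol\xi\triangleq\psi\mathbf c+\mathbf d-\mathbf z,\qquad \mathbf D\triangleq\mathbb E[\boldsymbol\xi\boldsymbol\xi^T],\qquad \mathbf C\triangleq\mathbb E[\psi\nabla^2\ell_{\boldsymbol\theta}]-\nabla^2\log u.\tag{6}$$

The vector $\boldsymbol\xi$ is denoted by $\mathbf v$ in [4].

**Theorem 3** (Asymptotic normality)**.** *Suppose that:*

- *(B-1) $\hat{\boldsymbol\theta}\xrightarrow{p}\boldsymbol\theta^*$, as holds under (A-1)–(A-3).*
- *(B-2) On some open ball $S\subseteq\boldsymbol\Theta$ centered at $\boldsymbol\theta^*$, the functions $\ell_{\boldsymbol\theta}(\mathbf x)$ and $v_{\boldsymbol\theta}(\mathbf x)$ are almost surely twice continuously differentiable, and*
$$\mathbb E\big[\sup\nolimits_{S}\big(\psi\|\nabla^j\ell_{\boldsymbol\theta}\|+\|\nabla^jv_{\boldsymbol\theta}\|\big)\big]<\infty,\qquad j=1,2.$$
- *(B-3) $\mathbb E\|\varphi\nabla\ell_{\boldsymbol\theta^*}\|^2<\infty$ and $\mathbb E\|\nabla v_{\boldsymbol\theta^*}\|^2<\infty$.*
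- *(B-4) $\mathbf C$ is non-singular.*

*Then*

$$\sqrt N(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)=-\frac1{\sqrt N}\sum_{n=1}^N\mathbf C^{-1}\boldsymbol\xi(\mathbf x_n)+o_p(1)\ \xrightarrow{d}\ \mathcal N(\mathbf 0,\mathbf C^{-1}\mathbf D\mathbf C^{-1}).\tag{7}$$

The limit is centered, which is the asymptotic unbiasedness asserted in [4, Th. 3].

**Remark 1** (Customary conditions)**.** Suppose that $f(\mathbf r;\cdot)$ is positive and twice continuously differentiable on $S$, and that $\mathbb E\|\nabla\ell_{\boldsymbol\theta^*}\|^2$, $\mathbb E\sup_S\|\nabla^2\ell_{\boldsymbol\theta}\|$ and $\mathbf D$ are finite. Suppose also that $M\triangleq\sup_S(\|\nabla f\|+\|\nabla^2f\|)$ is either bounded or $\lambda$-integrable. Then (B-2) and (B-3) hold. The requirements on $\ell_{\boldsymbol\theta}$ follow from the mean value theorem and the boundedness of $\varphi$ and $\psi$. For $v_{\boldsymbol\theta}$, the function $K_h*M$ is bounded in either case. We may therefore differentiate twice under the convolution, and both derivatives are bounded. In particular, finiteness of $\mathbf D$ is automatic here.

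**Remark 2** (Stationary points)**.** The proof of Theorem 3 uses no global optimality of $\hat{\boldsymbol\theta}$ or $\boldsymbol\theta^*$. Thus (7) holds for any sequence of stationary points of $\mathcal J$ that converges in probability to a deterministic point satisfying (B-2)–(B-4).

## 4. PROOFS

### 4.1. Averages over pairs

**Lemma 1.** *Let $A(\mathbf x,\mathbf y)$ and $A_{\boldsymbol\theta}(\mathbf x,\mathbf y)$ be measurable, with values in a Euclidean space.*

*(a) Suppose that $\mathbb EA=0$ and $\mathbb E\|A\|^2<\infty$. With $A_1(\mathbf r)\triangleq\mathbb EA(\mathbf r,\mathbf y)$ and $A_2(\mathbf r)\triangleq\mathbb EA(\mathbf x,\mathbf r)$,*

$$U[A]=\frac1N\sum_{n=1}^N(A_1+A_2)(\mathbf x_n)+R_N,\qquad\mathbb E\|R_N\|^2=O(N^{-2}).\tag{8}$$

*(b) If $\mathbb E\|A\|<\infty$, then $\mathbb E\|U[A]-\mathbb EA\|\to0$.*

*(c) Suppose that $A_{\boldsymbol\theta}$ is almost surely continuous on $T\subseteq\mathbb R^m$ and that $\mathbb E\sup_T\|A_{\boldsymbol\theta}\|<\infty$. Given $\epsilon>0$, every $\boldsymbol\theta'\in T$ has a neighborhood $V$ in $T$ such that*

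$$\Pr\big(\sup\nolimits_{\boldsymbol\theta\in V}\|U[A_{\boldsymbol\theta}]-\mathbb EA_{\boldsymbol\theta'}\|\ge\epsilon\big)\to0.\tag{9}$$

*Proof.* (a) We have $R_N=U[B]$, where $B(\mathbf x,\mathbf y)\triangleq A(\mathbf x,\mathbf y)-A_1(\mathbf x)-A_2(\mathbf y)$. This function is square-integrable and has mean zero in either argument when the other is fixed. If $\{i,j\}\ne\{k,l\}$, integrating out an observation that occurs only once gives $\mathbb E\langle B(\mathbf x_i,\mathbf x_j),B(\mathbf x_k,\mathbf x_l)\rangle=0$. Each of the remaining $2N(N-1)$ terms is at most $\mathbb E\|B\|^2$, by Cauchy-Schwarz. Hence $\mathbb E\|R_N\|^2\le2\,\mathbb E\|B\|^2/(N(N-1))$.

(b) For bounded $A$, part (a) applied to $A-\mathbb EA$ gives $\mathbb E\|U[A]-\mathbb EA\|^2=O(N^{-1})$. Replacing a general $A$ by a bounded $A'$ changes $\mathbb E\|U[A]-\mathbb EA\|$ by at most $2\mathbb E\|A-A'\|$, which can be made arbitrarily small.

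(c) Let $\omega\triangleq\sup_V\|A_{\boldsymbol\theta}-A_{\boldsymbol\theta'}\|$, which is measurable by continuity. By dominated convergence, $\mathbb E\omega<\epsilon$ for small $V$. The supremum in (9) is at most $U[\omega]+\|U[A_{\boldsymbol\theta'}]-\mathbb EA_{\boldsymbol\theta'}\|$, and by (b) this tends to $\mathbb E\omega$ in probability. ∎

### 4.2. Proof of Theorem 3

By (B-2) and dominated convergence, $\nabla^ju=\mathbb E[\nabla^jv_{\boldsymbol\theta}]$ on $S$ for $j=1,2$. Put $u_*\triangleq u(\boldsymbol\theta^*)$ and $\mathbf b\triangleq\nabla u(\boldsymbol\theta^*)/u_*$, and define

$$\mathbf H_{\boldsymbol\theta}\triangleq\varphi(\mathbf x-\mathbf y)\big(\nabla\ell_{\boldsymbol\theta}(\mathbf x)-\mathbf b\big),\qquad \mathbf Z_{\boldsymbol\theta}\triangleq\frac{\nabla v_{\boldsymbol\theta}(\mathbf x)-v_{\boldsymbol\theta}(\mathbf x)\mathbf b}{u_*}.\tag{10}$$

Comparison with (5) shows that

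$$\mathbf H_{\boldsymbol\theta^*}=\varphi\,\mathbf c,\qquad\mathbf Z_{\boldsymbol\theta^*}=\mathbf z,\qquad\mathbb E[\mathbf z]=\mathbf 0.\tag{11}$$

Since $\mathbb E[\varphi\mid\mathbf x]=\psi(\mathbf x)$, condition (B-2) allows us to apply Lemma 1(c) on $S$ to $v_{\boldsymbol\theta}$, $\mathbf H_{\boldsymbol\theta}$, $\mathbf Z_{\boldsymbol\theta}$ and the Jacobians $\nabla\mathbf H_{\boldsymbol\theta}$, $\nabla\mathbf Z_{\boldsymbol\theta}$. By (B-1), their averages therefore converge in probability to their means at $\boldsymbol\theta^*$, uniformly along the segment $\boldsymbol\theta_t\triangleq\boldsymbol\theta^*+t(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)$, $0\le t\le1$. We work on the event $\hat{\boldsymbol\theta}\in S$, whose probability tends to one.

*Step 1: the identity.* By (4), the equation $\nabla\mathcal J(\hat{\boldsymbol\theta})=\mathbf 0$ reads

$$\frac{U[\varphi\nabla\ell_{\hat{\boldsymbol\theta}}]}{U[\varphi]}=\frac{U[\nabla v_{\hat{\boldsymbol\theta}}]}{U[v_{\hat{\boldsymbol\theta}}]}.$$

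Subtract $\mathbf b$ from both sides and multiply by $U[\varphi]$, which tends to one by Lemma 1(b). This gives

$$U[\mathbf H_{\hat{\boldsymbol\theta}}]=\gamma_N\,U[\mathbf Z_{\hat{\boldsymbol\theta}}],\qquad\gamma_N\triangleq\frac{u_*U[\varphi]}{U[v_{\hat{\boldsymbol\theta}}]}\xrightarrow{p}1.\tag{12}$$

Letting $N\to\infty$ in (12) and using (11), we obtain $\mathbb E[\varphi\,\mathbf c]=\mathbb E[\mathbf z]=\mathbf 0$.

*Step 2: expansion.* Apply the fundamental theorem of calculus to $U[\mathbf H_{\boldsymbol\theta_t}]$ and $U[\mathbf Z_{\boldsymbol\theta_t}]$, leaving the number $\gamma_N$ as it is. Then (12) becomes

$$-\mathbf C_N(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)=U[\varphi\,\mathbf c]-\gamma_NU[\mathbf z],\tag{13}$$

where

$$\mathbf C_N\triangleq\int_0^1\big(U[\nabla\mathbf H_{\boldsymbol\theta_t}]-\gamma_NU[\nabla\mathbf Z_{\boldsymbol\theta_t}]\big)dt\ \xrightarrow{p}\ \mathbb E[\psi\nabla^2\ell_{\boldsymbol\theta^*}]-\Big(\frac{\nabla^2u(\boldsymbol\theta^*)}{u_*}-\mathbf b\mathbf b^T\Big)=\mathbf C.$$

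*Step 3: the limit.* Both $\varphi\,\mathbf c$ and $\mathbf z$ are centered by Step 1. They are square-integrable by (B-3), since $\varphi$ and $v_{\boldsymbol\theta^*}$ are bounded. In particular, the sample mean $U[\mathbf z]$ is $O_p(N^{-1/2})$, so replacing $\gamma_N$ by one on the right of (13) costs $o_p(N^{-1/2})$.

For $A=\varphi(\mathbf x-\mathbf y)\mathbf c(\mathbf x)$ we have $A_1=\psi\mathbf c$ and, by symmetry of $K$, $A_2=\mathbf d$. Lemma 1(a) therefore turns (13) into

$$-\mathbf C_N\sqrt N(\hat{\boldsymbol\theta}-\boldsymbol\theta^*)=\frac1{\sqrt N}\sum_{n=1}^N(\psi\mathbf c+\mathbf d-\mathbf z)(\mathbf x_n)+o_p(1).$$

The summands are the i.i.d. vectors $\boldsymbol\xi(\mathbf x_n)$, with mean zero and finite covariance $\mathbf D$. Since $\mathbf C$ is symmetric and non-singular, the classical CLT and Slutsky's theorem give (7). ∎

### 4.3. Proof of Theorem 2

Let $\bar{\mathcal J}(\boldsymbol\theta)\triangleq\mathbb E[\psi\ell_{\boldsymbol\theta}]-\log u(\boldsymbol\theta)$, which is finite by (A-3). By (2),

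$$\mathcal K_h[G\|F_{\boldsymbol\theta}]=\mathbb E[\psi\log g]-\log\mu-\bar{\mathcal J}(\boldsymbol\theta),$$

so $\boldsymbol\theta^*$ is the unique maximizer of $\bar{\mathcal J}$.

By Scheffé's lemma, densities that converge almost everywhere to a density converge in $L^1$. Since $K_h$ is bounded, (A-2) thus makes $v_{\boldsymbol\theta}(\mathbf r)$ continuous in $\boldsymbol\theta$. Together with (A-3), this shows that Lemma 1(c) applies on $\boldsymbol\Theta$ to all three averages in (4).

Fix $\boldsymbol\theta'\ne\boldsymbol\theta^*$ and a number $a$ with $\bar{\mathcal J}(\boldsymbol\theta')<a<\bar{\mathcal J}(\boldsymbol\theta^*)$. The objective (4) is a continuous function of the three averages near their limits. Hence there is a neighborhood $V$ of $\boldsymbol\theta'$ such that $\sup_V\mathcal J<a<\mathcal J(\boldsymbol\theta^*)$ with probability tending to one. It follows that $\Pr(\hat{\boldsymbol\theta}\in V)\to0$. For each $\delta>0$, finitely many such neighborhoods cover the compact set $\{\boldsymbol\theta\in\boldsymbol\Theta:\|\boldsymbol\theta-\boldsymbol\theta^*\|\ge\delta\}$. Therefore $\Pr(\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|\ge\delta)\to0$. ∎

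### 4.4. Proof of Theorem 1

Let $\alpha\triangleq\int\psi f\,d\lambda\in(0,\infty)$, and put $t\triangleq f/(\alpha g)$ on $\{g>0\}$. Using $\mathbb E[\psi]=1$ and $-\log t\ge1-t$, as in the usual proof of Gibbs' inequality,

$$\mathcal K_h[G\|F]=\mathbb E[-\psi\log t]\ge\mathbb E[\psi\,(1-t)]=1-\frac1\alpha\int_{\{g>0\}}\psi f\,d\lambda\ge0.$$

Since $\psi>0$, equality forces $t=1$ almost everywhere on $\{g>0\}$ and $f=0$ almost everywhere on $\{g=0\}$. Thus $f=\alpha g$ almost everywhere, and integration gives $\alpha=1$. Conversely, if $F=G$, both terms of (2) vanish. ∎

## 5. EXAMPLE

Consider the model of [4, Sec. 5], the equal-weight mixture of $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\mathcal N(\boldsymbol\eta,\sigma^2\mathbf I)$. Let $\boldsymbol\theta=[\boldsymbol\eta^T,\sigma^2]^T$ range over a compact set $\boldsymbol\Theta\subset\mathbb R^p\times(0,\infty)$. Assume that $\mathbb E\|\mathbf x\|^4<\infty$, as is the case under the Gaussian contamination used there.

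A parameter derivative of order $j\le2$ of either component equals that component times a polynomial in $\mathbf r$ of degree at most $2j$, with coefficients bounded on $\boldsymbol\Theta$. Hence, for some constant $L$ and $j=1,2$,

$$|\ell_{\boldsymbol\theta}(\mathbf r)|\le L(1+\|\mathbf r\|^2),\qquad\|\nabla^j\ell_{\boldsymbol\theta}(\mathbf r)\|\le L(1+\|\mathbf r\|^2)^j,\qquad\|\nabla^jf(\mathbf r;\boldsymbol\theta)\|\le L.$$

These bounds give (A-3) and, as in Remark 1, the integrability requirements of (B-2) and (B-3). Thus (7) holds for every symmetric kernel satisfying the assumptions of Section 2 and every fixed $h$, provided that the divergence has a finite minimum at a unique interior point and $\mathbf C$ is non-singular.

## 6. CONCLUSION

Under conditions (B-1)–(B-4), asymptotic normality of the M$\mathcal K$DE follows from one rearrangement of its estimating equation and an elementary lemma on averages over pairs. The proof also explains the covariance formula of Sorek and Todros. An observation contributes $\psi\mathbf c$ through its own score, $\mathbf d$ through the weights it gives to the other observations, and $-\mathbf z$ through the normalizing integral.
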